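# Singles, Couples and Triples: the Sugeno Assignment Problem under an Arbitrary Symmetry Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** An assignment maximizing a Sugeno integral of qualitative utilities can be found in polynomial time if the capacity is symmetric, whereas the general problem is NP-hard. We treat every intermediate degree of symmetry. Suppose that the capacity is given by an oracle and is invariant under a group $G$ of permutations of the $n$ agents. Let $t$ be the least number of classes of interchangeable singles or interchangeable couples into which the agents can be divided. We give a randomized algorithm with running time $(1+n/t)^{O(t)}$. Assuming a non-uniform Exponential Time Hypothesis, we prove that time $2^{\Omega(t)}/n$ is necessary for *every* group $G$. Under this hypothesis, we thereby characterize the families of groups that allow subexponential time, those that allow quasi-polynomial time, and the families of transitive groups that allow polynomial time. The main step is an unconditional approximate min–max theorem for permutation groups.

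## 1 INTRODUCTION

When tasks, rooms or time slots are allocated, agents often grade them on a verbal scale. We are then given a set $N$ of $n\ge2$ agents, $n$ items, and utilities $u_{ij}$ in a linearly ordered scale $\mathbb L$. A one-to-one assignment $x$ yields a vector $u(x)\in\mathbb L^N$ whose components can be compared but not added. Drissi Oudghiri, Perny, Spanjaard and Hachimi [9] proposed to maximize the Sugeno integral [17] of this vector. They proved that the problem is NP-hard in general, and polynomial when the importance of a coalition depends only on its size. Full symmetry is a strong requirement, as the following example shows.

**Example 1** Six agents form three couples, and $\mathbb L=\{-,0,+\}$. A couple receives the grade of its less satisfied member, and an assignment receives the median grade of the couples. This rule is a Sugeno integral. With partners listed consecutively, it evaluates $(+,+,+,+,-,-)$ as $+$ and $(+,-,+,-,+,+)$ as $-$. All agents play the same role, yet no symmetric operator separates these two vectors.

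Households, districts, shifts and seating plans all come with a group $G$ of permutations that the evaluation should respect. We ask which groups make optimization easy. Earlier work approaches this question from two sides:

– In decision theory, $p$-symmetric capacities [15] allow $p$ classes of interchangeable agents, and equitable voting rules [3] require only a transitive symmetry group. Objectives that depend on boundedly many counts can be optimized over assignments in randomized polynomial time [4].

– In complexity theory and group theory, the cost of *evaluating* invariant Boolean functions has been related to their symmetry groups [1, 6], and groups with few orbits on subsets have been studied [1, 2].

The number of orbits does not settle the question of *optimization*. Interchangeable couples and interchangeable households of three both give polynomially many orbits. We shall see that the first case is solvable in randomized polynomial time and the second is NP-hard.

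Our main result is that these two cases explain all groups. Up to a constant factor, the number $t$ of classes of singles or couples needed to describe the agents equals the number of disjoint triples that an invariant function can count (Theorem 2). Few classes give an algorithm, and many triples give a reduction. Under a non-uniform Exponential Time Hypothesis, this determines the logarithm of the optimal running time, for every group, up to a logarithmic factor (Theorem 3).

Another way to restrict the problem is through the structure of the forbidden coalitions, as in work on stable sets under matroid constraints [10] and on clutters without large matching minors [18]. Here the capacity is arbitrary apart from its symmetry.

Section 2 gives the definitions and Section 3 the algorithm. Section 4 proves the min–max theorem, from which Section 5 derives the classification. Section 6 shows that couples cease to be tractable for general aggregation operators.

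## 2 SYMMETRIES OF THE SUGENO INTEGRAL

Let $\bot$ and $\top$ be the extreme elements of $\mathbb L$, and write $\wedge$ and $\vee$ for min and max.

**Definition 1** A *capacity* is a nondecreasing function $v:2^N\to\mathbb L$ with $v(\emptyset)=\bot$ and $v(N)=\top$. It is *$G$-invariant* if $v(gA)=v(A)$ for all $g\in G$ and $A\subseteq N$. The *Sugeno integral* of $y\in\mathbb L^N$ is
$$S_v(y)=\bigvee_{\emptyset\ne A\subseteq N}\Big(v(A)\wedge\bigwedge_{i\in A}y_i\Big).$$

In the problem $\mathrm{SA}(G)$, we receive a utility matrix and an oracle for a $G$-invariant capacity $v$. We must return an assignment $x$ maximizing $S_v(u(x))$, together with its value. Comparisons in $\mathbb L$ have unit cost. Randomized algorithms must succeed with probability at least $2/3$.

A coalition is *$\lambda$-matchable* if its members can receive distinct items of utility at least $\lambda$. Since every partial assignment can be completed,
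$$\max_xS_v(u(x))=\max\{\lambda\wedge v(A):\ \lambda\text{ is an entry of the matrix and }A\text{ is }\lambda\text{-matchable}\}.\tag{1}$$

**Definition 2** A *household* is a single agent or an ordered pair of agents (a couple). A *type* is a family of disjoint households of equal size with the following property: every permutation of these households that respects positions within households and fixes the other agents maps each coalition into its own $G$-orbit. A *type partition* is a set of types that together contain each agent exactly once. We write $t(G)$ for the least size of a type partition, and $R(G)$ for the number of $G$-orbits of coalitions.

A lone household is always a type. A family of at least five households is a type whenever its *even* permutations belong to $G$. Indeed, a coalition can meet a household in at most four ways, so it is fixed by the exchange of some two households.

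**Example 2** Symmetric capacities have $t=1$, and $p$-symmetric capacities have $t\le p$. The group of all permutations that preserve a partition into couples also has $t=1$. The group of all permutations that preserve a partition into $l$ sets of size at least three has $l/6\le t\le l$, by Theorem 2(i) and Lemma 1(a) below.

## 3 TRACTABLE CASES

We use the exact matching algorithm of Mulmuley, Vazirani and Vazirani [16]. Given a graph with integer edge weights in $[0,W]$ and a target, it finds a perfect matching of exactly that weight, if one exists, with probability at least $1/2$. Its running time is polynomial in $W$ and the size of the graph.

**Theorem 1** *Suppose that a type partition is given, whose types have $k_1,\dots,k_\tau$ households. Then $\mathrm{SA}(G)$ can be solved in randomized time polynomial in $n$ and*
$$\Pi=\prod_{i=1}^{\tau}(k_i+1)^3\le(1+n/\tau)^{3\tau}.$$

**Proof** The *state* of a household in a coalition $A$ is the set of positions of its members outside $A$. The *profile* of $A$ lists, for each type and each nonempty state, the number of households in that state. There are at most $\Pi$ profiles, and the bound on $\Pi$ is the AM–GM inequality. Coalitions with the same profile lie in the same $G$-orbit, as one sees by permuting the households one type at a time. By (1), it suffices to find, for each entry $\lambda$ and each profile, a $\lambda$-matchable coalition with that profile if there is one.

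We use a gadget of the kind familiar from general factor problems [7]. The vertices of our graph are the agents, the items, a vertex $p_H$ for each household $H$, and one more vertex if needed to make the total even. The edges are:

– the agent–item pairs of utility at least $\lambda$;

– for each household $H$, all pairs inside $H\cup\{p_H\}$, called household edges;

– all pairs of vertices that are not agents.

In a perfect matching, the set $A$ of agents matched to items is $\lambda$-matchable. If one member of $H$ is outside $A$, it is matched to $p_H$. If two are, they are matched to each other. Thus the household edges in the matching record exactly the nonempty states.

Conversely, take a matching of a coalition $A$ to items of utility at least $\lambda$, and add the household edges prescribed by its states. The uncovered vertices are even in number and contain no agent, so the matching extends to a perfect one.

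Color each household edge by the type and state that it records. A matching uses a color of type $i$ at most $k_i$ times. Give the colors the place values of the mixed-radix system with these bounds, and give all other edges weight zero. The weight of a perfect matching is then less than $\Pi$ and encodes the profile. We run the exact matching algorithm for every $\lambda$ and every target, with $O(\log(n\Pi))$ repetitions each. We query $v$ on the coalitions found and complete the best partial assignment. ■

**Remark 1** If all households are singles, a maximum flow tests each profile and the algorithm is deterministic. Two types of couples already express exact matching in general graphs. Let the vertices of a red–blue graph on $2r$ vertices be items, and let each edge be a couple whose members each like one endpoint. Call a coalition winning if it contains $k$ red and $r-k$ blue couples. A winning coalition can be satisfied exactly when some perfect matching has $k$ red edges.

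## 4 TYPES VERSUS TRIPLES

We now describe the obstruction to a small type partition.

**Definition 3** Let $G$ act on a finite set $\Omega$. A *packing of size $h$* consists of disjoint triples $T_1,\dots,T_h\subseteq\Omega$, a set $X\subseteq\Omega$ disjoint from them, and a $G$-invariant function $F:2^\Omega\to\mathbb N$, the *counter*, such that
$$F(X\cup B)=|\{i:T_i\subseteq B\}|\qquad\text{for all }B\subseteq T_1\cup\dots\cup T_h.$$

Neither $X$ nor the family of triples has to be invariant.

**Theorem 2** *There is an absolute constant $C$ such that the following hold for every permutation group $G$ on $N$.*

*(i) Every packing has size at most $6\,t(G)$.*

*(ii) For some $h$, there are a packing of size $h$ and a type partition of size at most $C(h+1)$. The counter has a Boolean circuit of size $n^{O(1)}2^{O(h^{2/3})}$. The partition can be computed in polynomial time from generators of $G$.*

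**Proof of (i)** Give each agent one of three statuses: in $X$, in a triple, or neither. Suppose that distinct agents $a\in T_i$ and $a'\in T_j$ occupy the same position in households of the same type, and that their partners, if any, have the same status. The exchange $\sigma$ of the two households preserves all statuses. Hence $F(X\cup\sigma T_i)=F(X\cup T_i)=1$, which forces $\sigma T_i=T_j$. As $\sigma$ moves at most four agents, $i=j$. There are at most two positions and three statuses, so a type meets at most six triples. ■

The rest of this section proves (ii). The passage through blocks and alternating groups follows the usual approach to groups with few orbits on subsets [1, 2]. Our task is to extract linearly many triples wherever that approach does not produce a type.

In a transitive action, a *block* is a nonempty set $E$ whose translates $gE$ partition the domain. We write $G^E$ for the transitive group induced on $E$ by its setwise stabilizer. We use the following results; for (F2) and (F3), see [8].

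**(F1)** A primitive group of degree $b$ that does not contain $\mathrm{Alt}(b)$ has order less than $50\,b^{\sqrt b}$ [14].

**(F2)** A minimal normal subgroup of a finite group is a direct product of isomorphic simple groups. The normal subgroups of a direct product of nonabelian simple groups are its subproducts. A group that maps onto several nonabelian simple groups with pairwise distinct kernels maps onto their direct product.

**(F3)** For $b\ge7$, the subgroups of index $b$ in $\mathrm{Alt}(b)$ are the point stabilizers. A family of 3-cycles whose supports form a connected hypergraph generates the alternating group on their union.

**(F4)** Membership in a permutation group given by generators can be tested in polynomial time [11].

Fix a constant $b_0\ge24$, large enough for the proof of Lemma 2 and such that $50\,b^{\sqrt b}\le2^{b^{2/3}}$ for all $b\ge b_0$. A transitive $G$-set $\Omega$ is *rich* if it has a packing of size $h\ge|\Omega|/b_0$ whose counter has a circuit of size $|\Omega|^{O(1)}2^{O(h^{2/3})}$. The implied constants are absolute, and only Lemma 2 needs the second factor.

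### 4.1 Sources of triples

**Lemma 1** *Packings can be built as follows, with polynomial overhead in circuit size.*

*(a) An invariant family of $h$ disjoint sets, each of size at least three, gives a packing of size $h$ in its union.*

*(b) Packings in disjoint invariant sets can be combined, and their sizes add.*

*(c) A packing in the set of parts of an invariant partition gives a packing of the same size in the underlying set.*

*(d) If $E$ is a block of a transitive $G$-set $\Omega$, a packing of size $h$ for $G^E$ gives a packing of size $h|\Omega|/|E|$ in $\Omega$.*

**Proof** For (a), choose a triple in each set, let $X=\emptyset$, and count the sets that meet $A$ in at least three points. For (b), add the counters. For (c), choose a representative of each part and apply the counter to the family of parts met by $A$.

For (d), let $g_1E,g_2E,\dots$ be the distinct translates and copy the packing by each $g_i$. If $f$ is its counter, put $F(A)=\sum_if(E\cap g_i^{-1}A)$. Applying an element of $G$ to $A$ permutes the arguments of $f$, up to the action of $G^E$. Hence $F$ is invariant. ■

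In particular, a transitive set with a block of size between $3$ and $b_0$ is rich. The next proof adapts the random-subset argument of Cameron, Neumann and Saxl [5], so as to leave a constant fraction of the points free.

**Lemma 2** *A transitive $G$-set is rich if it has a block $E$ of size $b\ge b_0$ with $|G^E|\le2^{b^{2/3}}$.*

**Proof** Put $K=G^E$. Fix points one at a time, each moved by the current stabilizer. This gives a *base* $B$, that is, a set with trivial pointwise stabilizer, of size at most $\log_2|K|\le b^{2/3}$. Every translate $kB$ is a base.

Let $g\ne1$ move exactly $s$ points. By transitivity, for uniformly random $k\in K$ the set $kB$ contains on average at most $sb^{-1/3}$ of them. It always contains at least one, so $s\ge b^{1/3}$. By Markov's inequality and averaging, there is one translate $kB$ in which at least half of the elements moving $s$ points move at most $2sb^{-1/3}$ points. Each such element is determined by the nonempty list of pairs $(a,ga)$ with $a\in kB$ and $ga\ne a$. So at most $2\,b^{4sb^{-1/3}}$ elements of $K$ move exactly $s$ points.

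Color the points of $E$ independently and uniformly by $0$, $1$ or $*$. Say that $g$ is *broken* if it maps some 0-point to a 1-point. An element moving $s$ points has at least $s/3$ disjoint pairs $(a,ga)$. The probability that some $g\ne1$ is unbroken is therefore at most
$$\sum_{s\ge b^{1/3}}2\Big(b^{4b^{-1/3}}(8/9)^{1/3}\Big)^s,$$
which tends to zero as $b\to\infty$. For $b_0$ large enough, some coloring thus breaks every $g\neq1$ and has at least $b/4$ stars.

Let $X$ be the set of 1-points, and choose $\lfloor b/12\rfloor$ disjoint triples of stars. A *completion* is a set containing $X$ and no 0-point. A broken element cannot map a completion to a completion. So for each $A\subseteq E$, at most one $g\in K$ makes $gA$ a completion. Let $f(A)$ be the number of triples contained in this $gA$, or zero if there is no such $g$. This is a counter for $K$, and it can be computed by running through $K$. Lemma 1(d) concludes the proof. ■

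**Lemma 3** *A transitive $G$-set is rich if it has a block $E$ that can be arranged as a grid, with at least three rows and three columns, so that $G^E$ permutes the rows and permutes the columns.*

**Proof** Transposing if necessary, assume that there are $w$ rows and $b\le w$ columns. Rows are blocks of size $b$, so we may assume $b\ge6$. Put $a=3\lfloor b/6\rfloor$ and $X=\{(i,j):i\le a,\ j\ge i\}$. In each row $i>a$, split the first $a$ entries into consecutive triples. This gives $(w-a)a/3\ge wb/24$ triples.

For $A\subseteq E$, call a row *heavy* if it contains more than $a$ points of $A$. The *rank* of a column is the number of its points of $A$ in heavy rows. Let $f(A)$ count the pairs formed by a non-heavy row and an integer $1\le r\le a/3$ such that the row has at least three points of $A$ in columns of rank $3r-2$, $3r-1$ or $3r$. This function is invariant under row and column permutations.

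Suppose that $A$ consists of $X$ and some points of the triples. Then the heavy rows are exactly the first $a$ rows, since $b-a+1>a$. Column $j\le a$ has rank $j$, and the non-heavy rows have no points of $A$ in the other columns. So $f(A)$ is the number of full triples, and Lemma 1(d) applies. ■

### 4.2 Transitive groups

**Definition 4** A transitive $G$-set $\Omega$ is *full* if it is partitioned into the translates of a block of size at least $b_0$, called *districts*, so that $G^\Omega$ contains $S(\Omega)=\prod_D\mathrm{Alt}(D)$, where $D$ ranges over the districts.

**Lemma 4** *Let $\Omega$ and $\Omega'$ be full.*

*(a) The group $S(\Omega)$ is normal in $G^\Omega$, has trivial centralizer, and lies in every nontrivial normal subgroup of $G^\Omega$.*

*(b) Suppose that a normal subgroup $L$ of $G$ induces exactly $S(\Omega)$ on $\Omega$ and $S(\Omega')$ on $\Omega'$. If its actions on a district of $\Omega$ and on a district of $\Omega'$ have the same kernel, then $\Omega$ and $\Omega'$ are isomorphic $G$-sets.*

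*(c) If the actions of $G$ on $\Omega$ and $\Omega'$ have the same kernel, then they are isomorphic.*

**Proof** (a) Normality holds because $G$ permutes the districts. A permutation commuting with $S(\Omega)$ preserves every 3-subset of every district, so it is the identity. A nontrivial normal subgroup therefore has a nontrivial commutator with $S(\Omega)$, and so meets it nontrivially. By (F2) it contains a factor, and by transitivity it contains them all.

(b) The two alternating groups are isomorphic, so the districts have equal size. By (F3), some points $a\in\Omega$ and $a'\in\Omega'$ have the same stabilizer $L_a=L_{a'}$. Distinct points of $\Omega$ have distinct stabilizers in $L$, so $G_a$ is the normalizer of $L_a$ in $G$. The same holds for $a'$. Hence $G_a=G_{a'}$, and the two transitive actions are isomorphic.

(c) By (a), the common quotient has a unique minimal normal subgroup, which acts as $S(\Omega)$ and as $S(\Omega')$. In both actions, its maximal normal subgroups are the kernels on the districts. Apply (b) to its preimage in $G$. ■

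**Proposition 1** *A transitive $G$-set $\Omega$ with at least two points is rich, or is full, or has a block of size two.*

**Proof** Assume that $\Omega$ is not rich and has no block of size two. Let $D$ be a minimal block of size $b>1$. Then $b\ge b_0$ and $G^D$ is primitive. By (F1) and Lemma 2, $G^D$ contains $\mathrm{Alt}(D)$.

Take an unrefinable chain of blocks $D=E_1\subset\dots\subset E_r=\Omega$. We show by induction that $E_i$ is full for $G^{E_i}$, its districts being the translates of $D$ that it contains. Assume this for $E_i$, and put $E=E_{i+1}$ and $K=G^E$. The group $K$ acts primitively on the $q$ translates of $E_i$ inside $E$.

Suppose first that this action is faithful. If its image does not contain $\mathrm{Alt}(q)$, then $|K|<50\,q^{\sqrt q}$. Otherwise its point stabilizer is $\mathrm{Alt}(q-1)$ or $\mathrm{Sym}(q-1)$. That stabilizer maps onto $G^{E_i}$, which has $\mathrm{Alt}(b)$ as a composition factor. Hence $q=b+1$, so $|E|\ge q(q-1)$, while $|K|\le q^{q-1}$. In both cases $|K|\le50\,|E|^{\sqrt{|E|}}$. Lemma 2 then makes $\Omega$ rich, a contradiction.

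The kernel of the action therefore contains a minimal normal subgroup $M=M_1\times\dots\times M_s$ of $K$, with isomorphic simple factors. Let $E'\subseteq E$ be a translate of $E_i$. The restriction of $M$ to $E'$ is normal in $G^{E'}$, and it is nontrivial because $K$ is transitive. By Lemma 4(a) it contains $S(E')$, so the factors $M_j$ are nonabelian. By (F2), $S(E')$ is a direct factor of this restriction. Having trivial centralizer, it is the whole restriction.

Consequently $M$ preserves each translate $D'\subseteq E$ of $D$ and induces $\mathrm{Alt}(D')$ on it. By (F2), exactly one factor acts nontrivially on $D'$, and it is isomorphic to $\mathrm{Alt}(b)$. The supports of the factors are thus disjoint. They are blocks, since $K$ permutes the factors by conjugation.

The support of $M_1$ is a union of $w$ translates of $D$, which we view as rows. By (F3), each point stabilizer of $M_1$ fixes exactly one point in each row. The classes of points with equal stabilizer in $M$ therefore form the columns of a grid. As $M$ is normal, these columns are blocks, of size $w$. We have excluded $w=2$, and Lemma 3 excludes $w\ge3$. So $w=1$. Then $M_1$ is the alternating group of a single translate of $D$, and its conjugates show that $E$ is full. ■

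### 4.3 Arbitrary groups

**Proof of Theorem 2(ii)** We first separate the agents that pay for themselves in triples. We then show that almost all the others fall into few types.

*Sorting the orbits.* Call an orbit of agents *good* if it has an invariant partition into *atoms* of size one or two such that the set of atoms is full. Fix one such partition for each good orbit.

An orbit $O$ of size at least three that is not good has a packing of size at least $|O|/(2b_0)$. To see this, apply Proposition 1 to $O$. If it yields a block of size two, apply it again to the set of translates of that block. If this set is rich, use Lemma 1(c). If it has a block of size two, then $O$ has a block of size four and is rich.

Orbits of size at most two can be grouped into invariant sets of size three or four, leaving at most two agents over. Lemma 1(a) applies to these sets.

Classify the good orbits by the isomorphism class of their $G$-sets of atoms, and identify these sets within each class by fixed isomorphisms. The *width* of a class is the sum of the atom sizes of its orbits. A class of width at least three can be divided into groups of orbits of width between three and six. In each group, the unions of corresponding atoms form an invariant partition. Lemma 1(a) then gives at least one triple per six agents.

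Let $Z$ be the union of the orbits that are not good and of the classes of width at least three. In each remaining class, the unions of corresponding atoms have size at most two. We call them households, unordered for now. They form full, pairwise non-isomorphic $G$-sets $\Omega_1,\dots,\Omega_p$.

Let $l$ be the total number of districts of these sets. Let $Y$ be the $G$-set consisting of the agents of $Z$ and these $l$ districts. Lemma 1(a) gives one triple per district. Combining all the packings, we obtain one of size
$$h\ge\frac{|Z|-2}{2b_0}+l\ge\frac{|Y|-2}{2b_0},\tag{2}$$
whose counter has the required circuit size.

Let $M$ be the kernel of the action of $G$ on $Y$. Call $\Omega_j$ *bound* if $M$ acts trivially on it, and *free* otherwise.

*The bound sets are small.* Take an unrefinable chain $M=G_0<\dots<G_r=G$ of normal subgroups of $G$. For a bound set $\Omega_j$, let $G_i$ be the first term acting nontrivially on it. By unrefinability, $G_i/G_{i-1}$ maps isomorphically onto a minimal normal subgroup of $G^{\Omega_j}$. By Lemma 4(a), this subgroup is $S(\Omega_j)$, and the elements of $G$ that centralize $G_i/G_{i-1}$ are exactly those acting trivially on $\Omega_j$. By Lemma 4(c), different bound sets therefore give different indices $i$.

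It follows that $\prod_{j\text{ bound}}|S(\Omega_j)|$ divides $|G/M|$, and hence divides $|Y|!$. The exponent of $3$ in $|Y|!$ is at most $|Y|/2$. Its exponent in $|\mathrm{Alt}(b)|$ is at least $\lfloor b/3\rfloor\ge b/4$ for $b\ge b_0$. So the bound sets contain at most $2|Y|$ households in total.

*The free districts give types.* By Lemma 4(a), the group induced by $M$ on a free set $\Omega_j$ lies between $S(\Omega_j)$ and the product of the symmetric groups of its districts. The commutator subgroup $L=[M,M]$ therefore induces exactly $S(\Omega_j)$. The actions of $L$ on the free districts have pairwise distinct kernels. This is clear within one $\Omega_j$, and follows from Lemma 4(b) for different ones. By (F2), $L$ induces the whole product of their alternating groups.

Consider a 3-cycle of households in a free district. Some $g\in L$ induces it, preserves every other household, and fixes $Z$ pointwise. Households have size at most two, so $g^6=1$. Then $g^4$ has order three, induces the same 3-cycle, and fixes every agent outside the three households.

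Let $H_0,\dots,H_{b-1}$ be the households of the district. Take such an element of order three for each cycle $(H_0\,H_{2i-1}\,H_{2i})$ with $2\le2i\le b-1$. Order the members of $H_0$, and carry this order to $H_{2i-1}$ and $H_{2i}$ by the chosen element. The cycles share only $H_0$, so no conflict arises, and all chosen elements respect positions. By (F3), they generate all even permutations of the households involved. These households form a type, and at most one household of the district is left over.

*Counting.* Make a separate type of each agent of $Z$, each bound household and each leftover household. By (2), the number of types is at most
$$|Z|+2|Y|+2l\le4|Y|\le8(b_0h+1).\tag{3}$$

*Computation.* Blocks of size two, and isomorphisms between transitive $G$-sets, can be read from orbits on pairs. By (F3), a transitive set is full exactly when the supports of the 3-cycles of its induced group form connected components of size at least $b_0$. These components are then the districts. So (F4) lets us find the good orbits, the households and the districts. In each district, we test the constantly many candidates for each required element of order three. If all required elements are found, we form the type as above. Otherwise we make each household of the district a type. The tests succeed in every free district, so (3) still holds. ■

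## 5 COMPLEXITY IN THE GENERAL CASE

The lower bounds concern one group at a time. We therefore let the algorithm depend on $G$ in any way, and count the length of its program in its running time. The corresponding assumption is the following form of the Exponential Time Hypothesis.

**Non-uniform ETH.** *There is $\delta>0$ such that, for all large $m$, Boolean circuits deciding 3-SAT on $m$ variables have size at least $2^{\delta m}$.*

By the sparsification lemma [12] and the linear-size reductions of [12, 13], this implies a circuit lower bound $2^{\Omega(h)}$, for all large $h$, for Independent Set in $h$-vertex graphs of maximum degree three.

**Theorem 3** *Let $G$ be any permutation group on $N$, and put $t=t(G)$ and $R=R(G)$. All constants below are absolute.*

*(i) One randomized algorithm, given polynomially many generators of $G$, solves $\mathrm{SA}(G)$ in time*
$$\min\big\{(1+n/t)^{O(t)},\ (nR\,t^t)^{O(1)}\big\}.$$

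*(ii) Every randomized algorithm for $\mathrm{SA}(G)$ needs at least $R/(3n+3)$ oracle calls in the worst case, even if $|\mathbb L|=2$.*

*(iii) Under non-uniform ETH, every randomized algorithm for $\mathrm{SA}(G)$ needs time $2^{\Omega(t)}/n$, even if $|\mathbb L|=2$.*

**Proof** (i) Theorem 2 computes a type partition of size $\tau=O(t)$, and Theorem 1 gives the first bound. For the second, note that the types with more than one household lie in distinct districts. By Lemma 1(a) and Theorem 2(i), there are $l\le6t$ districts. Record how many agents a coalition has in each district. As $G$ permutes the districts, one orbit of coalitions produces at most $l!$ such vectors. Hence $\Pi\le(2^\tau\,l!\,R)^3$.

(ii) Say that an agent *likes* an item if its utility is $\top$. For some $0<s<n$, the coalitions of size $s$ form at least $R/(n+1)$ orbits. Let every agent like exactly the first $s$ items. Let $v_0(A)=\top$ if and only if $|A|>s$. For an orbit $O$ of coalitions of size $s$, obtain $v_O$ from $v_0$ by also giving value $\top$ to the members of $O$. The optimal value is $\bot$ for $v_0$ and $\top$ for $v_O$. The two runs coincide until a member of $O$ is queried. On $v_0$, the algorithm must therefore query each such orbit with probability at least $1/3$. Summing over the orbits gives the bound.

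(iii) Take the packing $(T_1,\dots,T_h,X,F)$ of Theorem 2(ii), so that $t\le C(h+1)$. We reduce from the following problem.

**Instance:** A graph of maximum degree three on $\{1,\dots,h\}$, and an integer $1\le j\le h$.

**Question:** Is there an independent set of size $j$?

For each edge, create an item liked by one agent in the triple of each endpoint, using no agent twice. Give each remaining agent of the triples, and each agent of $X$, an item that only this agent likes. Let $s\le n$ be the number of items created, and add $n-s$ items that nobody likes. As in the NP-hardness proof of [9], we place the condition on coalitions of a single size:
$$v(A)=\top\iff|A|>s,\ \text{ or }\ |A|=s\text{ and }F(A)\ge j.$$
This function is nondecreasing and $G$-invariant, and $v(\emptyset)=\bot$. Also $v(N)=\top$: if $s=n$, then $N$ is the union of $X$ and the triples, so $F(N)=h$.

An assignment has value $\top$ exactly when all $s$ liked items go to agents who like them and the set $A$ of satisfied agents has $F(A)\ge j$. In that case $X\subseteq A\subseteq X\cup\bigcup_iT_i$, so $A$ contains at least $j$ triples. Their vertices are independent, because adjacent vertices compete for an item. Conversely, given an independent set of size $j$, hand out the private items, and give each edge item to its endpoint in the set, or to either endpoint if it has none. Any completion has value $\top$.

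Suppose that $\mathrm{SA}(G)$ is solved in time $T$. Replace the oracle by a circuit for $v$, amplify the success probability, and fix random bits that work for all instances. This gives a circuit for Independent Set of size $(nT)^{O(1)}2^{O(h^{2/3})}$. Hence $nT\ge2^{\Omega(h)}=2^{\Omega(t)}$ when $t$ is large. For bounded $t$, the claim holds after decreasing the constant. ■

For interchangeable households of three, we can use the counter of Lemma 1(a). The reduction is then polynomial, which gives the NP-hardness announced in the introduction.

**Corollary 1** *Assume non-uniform ETH. For any family of permutation groups, $\mathrm{SA}(G)$ can be solved in randomized time*

*(a) $2^{o(n)}$ if and only if $t(G)=o(n)$;*

*(b) $2^{(\log n)^{O(1)}}$ if and only if $t(G)\le(\log n)^{O(1)}$;*

*(c) $n^{O(1)}$, provided that the groups are transitive, if and only if $t(G)=O(1)$.*

**Proof** Parts (a) and (b), and sufficiency in (c), follow from Theorem 3(i) and (iii). Suppose that a transitive family is solvable in polynomial time. Then $R\le n^{O(1)}$ and $t=O(\log n)$. For large $n$ the unique orbit is good, since otherwise it would have a packing of size at least $n/(2b_0)>6t$. So $Z=\emptyset$, and there are $l\le6t$ districts of $n/l$ agents each. Counting vectors as in the proof of Theorem 3(i) gives $R\ge(n/l)^l/l!\ge n^{l/2}$ for large $n$. Thus $l$ is bounded, and $t\le4l$ by (3). ■

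Thus, under the hypothesis, the transitive symmetry requirements that guarantee polynomial time are exactly those that arrange the agents into boundedly many types of singles or couples. At the other extreme, Proposition 1 shows that every primitive group not containing $\mathrm{Alt}(n)$ has $t=\Theta(n)$.

## 6 OTHER AGGREGATION OPERATORS

By (1), the Sugeno integral examines the scale one threshold at a time. We show that general operators, which may combine thresholds, lose the tractability of couples.

Let $t_1(G)$ be the least number of sets $D$ that partition $N$ and satisfy $\mathrm{Alt}(D)\le G$. Here $\mathrm{Alt}(D)$ fixes all agents outside $D$, and is trivial if $|D|\le2$.

**Theorem 4** *Fix a scale with $\ell\ge3$ levels. Consider maximizing $f(u(x))$, where $f:\mathbb L^N\to\mathbb L$ is nondecreasing, $G$-invariant and given by an oracle. For every group $G$, this can be done in randomized time $(1+n/t_1)^{O(t_1)}$, with a constant depending on $\ell$. Under non-uniform ETH, it requires time $2^{\Omega(t_1)}/n$.*

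**Proof** The upper bound follows the method of [4]. The 3-cycles of $G$ give an optimal partition: take the connected components of their supports, and pair up the remaining agents. Split each set of size at most $\ell$ into singletons. In any larger set, two agents share a utility level. The $G$-orbit of a utility vector is therefore determined by the number of agents at each level in each set. Color each agent–item pair by its set and level, and use exact matching as in Theorem 1.

For the lower bound, take the partition of size $\tau=O(t)$ from Section 4.3. Let $\mathcal P$ be the invariant family of two-agent households constructed there. Each of its types of singles, and each member of $\mathcal P$, is an admissible set $D$. So $t_1\le\tau+|\mathcal P|$. If $\tau\ge t_1/2$, Theorem 3(iii) applies, because an invariant Sugeno integral is an admissible operator.

Otherwise $|\mathcal P|\ge t_1/2$. Take a graph of maximum degree three with $\lfloor|\mathcal P|/6\rfloor$ vertices and $m$ edges, and a Boolean variable $z_a$ for each vertex $a$. Write the conjunction $z_a\wedge z_a$ for each vertex. For each edge $ab$, write $z_a\wedge\neg z_b$, $\neg z_a\wedge z_b$ and $\neg z_a\wedge\neg z_b$. Setting to true a set of $k$ vertices that spans $e$ edges satisfies $m+k-e$ conjunctions. So the maximum is $m$ plus the independence number.

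There are at most $|\mathcal P|$ conjunctions. Represent each by a household of $\mathcal P$, with one agent per literal. For a variable with $d$ occurrences, create $d$ items indexed modulo $d$. For its $i$-th agent, item $i$ means that the variable is true, and item $i+1$ that it is false. Each of these two items has utility $\top$ if it makes the agent's literal true, and a fixed intermediate utility otherwise. Every unused agent has a private item of intermediate utility. All other utilities are $\bot$.

An assignment avoiding $\bot$ must choose the same truth value all around each cycle of items. Let $f(y)=\top$ if no component of $y$ is $\bot$ and at least $m+j$ households of $\mathcal P$ have both components equal to $\top$. Let $f(y)=\bot$ otherwise. This operator is nondecreasing, invariant and computable in polynomial time. Its optimum is $\top$ exactly when the graph has an independent set of size $j$. We conclude as in Theorem 3(iii). ■

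## 7 CONCLUSION

Every permutation group admits a division of the agents into $O(h+1)$ types of singles or couples, together with an invariant counter of $h$ disjoint triples, for some $h$. This yields upper and conditional lower bounds for Sugeno assignment under every symmetry requirement. Table 1 lists the main cases.

| Symmetry group | Randomized time | Lower bound |
|---|---|---|
| boundedly many types of singles or couples | polynomial | – |
| interchangeable households of three | $2^{O(n)}$ | NP-hard; $2^{\Omega(n)}$ † |
| primitive, not containing $\mathrm{Alt}(n)$ | $2^{O(n)}$ | $2^{\Omega(n)}$ † |
| transitive, $t$ unbounded | $(1+n/t)^{O(t)}$ | not polynomial † |
| arbitrary | $(1+n/t)^{O(t)}$ and $(nRt^t)^{O(1)}$ | $\Omega(R/n)$; $2^{\Omega(t)}/n$ † |

**Table 1:** Sugeno assignment with an oracle for an invariant capacity. Bounds marked † assume non-uniform ETH.

For intransitive groups, we have not located the polynomial-time boundary exactly. Polynomially many orbits of coalitions are necessary. Given that, $t=O(\log n/\log\log n)$ is sufficient, and $t=O(\log n)$ is necessary under non-uniform ETH. Replacing $t^t$ by $2^t$ in Theorem 3(i) would close this gap.
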